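# How often must the two levels of a convex bilevel problem interact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function over the solution set of a convex lower-level problem, and count only the messages that pass between the two levels. Computation within a level is free, and messages are arbitrary bit strings. We bound the error after $T$ messages in terms of $\beta_T$, the $T$-step unconditional martingale difference (UMD) constant of the norm. On every $n$-dimensional normed space, given a bound on the norm of a solution, messages of $\mathcal O(n\log T)$ bits yield an exactly feasible point. Its suboptimality is $\mathcal O(\beta_T/T)$ for a Lipschitz upper level and $\mathcal O(\beta_T^2/T^2)$ for a smooth one. On high-dimensional $\ell_p$-sums of any finite-dimensional normed space, and for messages of subexponential length, the first bound is optimal and the second is optimal up to the smoothness constant of the norm. In particular, smooth high-dimensional Euclidean problems need $\Theta(\epsilon^{-0.5})$ such messages, even when the lower level is weakly sharp and is solved in advance. For $\ell_p$ with $p\ge2$ we give an explicit method, in exact arithmetic, whose steps are convex programs. In $\ell_\infty$ it solves smooth problems with $\mathcal O(\epsilon^{-0.5}\log n)$ messages.

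## I. Introduction

This paper concerns the simple bilevel problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in C\triangleq\operatorname*{argmin}_{y\in\mathbb R^n}\ \{\bar h(y)\triangleq h(y)+\omega(y)\},\tag{1}$$

where $f$, $h$ and $\omega$ are convex. A typical instance selects, among all minimizers of a training loss, one with the smallest validation loss.

Samadi, Burbano and Yousefian [1] showed that their regularized accelerated proximal method (R-APM) solves (1) in $\mathcal O(\epsilon^{-0.5})$ iterations when $f$ and $h$ are smooth and $C$ is weakly sharp. They stress that R-APM is *concurrent*: it consults both levels in every iteration. A *sequential* method, such as that of [2], works on the lower level first.

This raises the question of how much concurrency is necessary. One might solve the lower level once, store a good description of $C$, and return to that level only a few times. Single-level lower bounds cannot exclude this, because they measure the difficulty of one function and not of the coupling. We therefore let each level know its own objective completely, and ask how many messages the levels must exchange.

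**Table I.** Error after $T$ steps. The upper level is smooth except in the last row. All lower bounds require high dimension, and ours require messages of subexponential length.

| Reference | Norm | One step | Error |
|---|---|---|---|
| Samadi et al. [1] | $\ell_2$ | gradients and a proximal map (weakly sharp $C$) | $\mathcal O(1/T^2)$ |
| Zhang et al. [7] | $\ell_2$ | a zero-respecting oracle call | $\Omega(1/T^2)$ |
| Arjevani and Shamir [9] | $\ell_2$ | a round obeying a span condition (sums of functions) | $\Omega(1/T^2)$ |
| Guzmán and Nemirovski [13] | $\ell_\infty$ | a local oracle call to $f$ | $\tilde\Omega(1/T)$ |
| **This work** | $\ell_2$ | an arbitrary message | $\Theta(1/T^2)$ |
| **This work** | $\ell_1,\ \ell_\infty$ | an arbitrary message | $\mathcal O(\log^2 n/T^2)$ |
| **This work** | $\ell_p$-sums | an arbitrary message (Lipschitz $f$) | $\Theta(\beta_T/T)$ |

Work on (1) since [1] has concentrated on counting oracle calls. Rates under Hölderian error bounds appear in [3]–[5]. Bisection and root-finding methods reach $\tilde{\mathcal O}(\epsilon^{-0.5})$ for one-sided errors without an error bound [6]–[8]. The matching lower bound in [7] is inherited from single-level optimization.

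The closest lower bounds concern sums of functions. Arjevani and Shamir [9] bound the number of communication rounds under a span condition on local computations, and treat unrestricted algorithms for one round. Woodworth and Srebro [10] count gradient and proximal calls. For unrestricted messages, Tsitsiklis and Luo [11] bound the total number of bits, and Assadi, Karpov and Zhang [12] use round elimination for exact low-dimensional linear programming. Outside Euclidean geometry, gradient methods can lose acceleration [13]. Sherman's area convexity [14] overcomes a related obstacle for bilinear problems in $\ell_\infty$.

Our proofs borrow several ideas. The potential functions follow Burkholder's method [15], [16], which Foster, Rakhlin and Sridharan [17] used to link UMD spaces with online learning. The algorithm is motivated by agreement protocols [18], and its fixed-point step follows defensive forecasting [19]. The pointer-chasing lemma is a standard use of round elimination [20], [21]. To our knowledge, the link between interaction in convex optimization and the UMD constant is new. There are three contributions.

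- **(i)** We give a deterministic protocol for every norm, with rates controlled by its UMD constant (Theorem 1). Its local computations are not claimed to be efficient.
- **(ii)** We prove lower bounds for all randomized protocols with messages of subexponential length, on high-dimensional $\ell_p$-sums (Theorem 2). They match (i) for Lipschitz $f$, and for smooth $f$ when the norm has a bounded smoothness constant. In high-dimensional Euclidean space, they show that the $\epsilon^{-0.5}$ alternations of R-APM cannot be avoided by subexponential preprocessing (Corollary 2).
- **(iii)** For $\ell_p$ with $p\geq2$, we give an explicit extension of Peaceman–Rachford splitting [22] with a dimension-free rate (Proposition 1).

Section II sets up the model, and Section III presents the algorithm. Section IV proves the upper and lower bounds. Section V gives the explicit method, and Section VI concludes.

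## II. Mathematical preliminaries

### A. Notation

Let $E=(\mathbb R^n,\|\cdot\|)$ be a normed space with dual norm $\|\c\|_*$, and let $\operatorname{dist}$ denote distance in $E$. We fix $p\in(1,\infty)$, let $q$ be its conjugate exponent, and put $p^*\triangleq\max\{p,q\}$.

For a finite-dimensional normed space $E_0$, the space $\ell_p^m(E_0)$ is $E_0^m$ with norm $(\frac1m\sum_k\|y_k\|^p)^{1/p}$. Under the pairing $\frac1m\sum_k\langle\lambda_k,y_k\rangle$, its dual is $\ell_q^m(E_0^*)$.

The *smoothness constant* $\sigma\in[1,\infty]$ of $E$ is the least number such that
$$\|x+z\|^2+\|x-z\|^2\le2\|x\|^2+2\sigma\|z\|^2\quad\text{for all }x,z.$$
It equals $1$ for Euclidean space and is at most $p-1$ for $\ell_p^n$ with $p\ge2$ [23].

A differentiable convex function $f$ is *$L$-smooth* if $f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\frac L2\|z\|^2$ for all $x,z$. Applying this bound to $f-\langle\nabla f(y),\cdot\rangle$ and minimizing over $z$ gives

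$$f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|_*^2.\tag{2}$$

In particular, $\nabla f$ is $L$-Lipschitz. The lower level is *$\alpha$-weakly sharp* if $\bar h-\min\bar h\ge\alpha\operatorname{dist}(\cdot,C)$.

### B. Protocols

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex, and $\bar h$ is proper, closed and convex. Problem (1) has a solution $x^*$ in the ball $\mathbb B\triangleq\{x:\|x\|\le R\}$. We write $f^*\triangleq f(x^*)$.

**Definition 1.** In a *$(T,B)$-protocol*, an upper agent knows $f$ and a lower agent knows $\bar h$. Both know the norm and the constants of the problem class, including $R$. They may share random bits, and their computations are unrestricted. They alternately send at most $T$ messages of at most $B$ bits each. One agent, chosen in advance, then outputs a point $\hat x$.

### C. The UMD constant

All martingales below live on finite probability spaces.

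**Definition 2.** The number $\beta_T=\beta_{p,T}(E)$ is the least $\beta$ such that every $E$-valued martingale $0=M_0,M_1,\dots,M_T$ satisfies

$$\Big\|\sum_{j=1}^T(-1)^j(M_j-M_{j-1})\Big\|_{L_p}\le\beta\,\|M_T\|_{L_p}.\tag{3}$$

Any deterministic sequence of signs can be made alternating by merging steps. Hence $\sup_T\beta_T$ is the usual UMD constant of $E$ for the exponent $p$. We use the following facts.

- We have $1\le\beta_T\le\beta_{T+1}$. For Euclidean $E$ and $p=2$, orthogonality gives $\beta_T=1$.
- Summing $p$-th powers over coordinates gives $\beta_{p,T}(\ell_p^m(E_0))=\beta_{p,T}(E_0)$.
- Burkholder [15] proved that $\sup_T\beta_{p,T}(\mathbb R)=p^*-1$.

For $n\ge8$, the standard $\ell_\infty$ and $\ell_1$ norms are each within a factor $e$ of an $\ell_p$ norm with $p^*=\ln n$. With that exponent, they satisfy $\beta_T\le e\ln n$.

## III. The algorithm

For motivation, suppose that the instance is random and that the agents take turns announcing their conditional expectations of $x^*$. The announcements form a martingale. Those of the lower agent lie in $C$, and those of the upper agent have expected objective value at most $\mathbb Ef^*$. The difference between the two agents' averages is a martingale transform divided by $T/2$, so (3) bounds it. Algorithm 1 obtains such a bound for every instance, without a prior distribution.

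Fix an even $K\ge2$. For $0\le k<K$, $x\in2\mathbb B$ and $d\in\mathbb R^n$, define

$$W_k(x,d)\triangleq\sup\ \mathbb E\Big\|d+\sum_{j=k+1}^K(-1)^jM_j\Big\|.$$

The supremum is over martingales $M_{k+1},\dots,M_K$ with values in $2\mathbb B$ and mean $x$. Put $W_K(x,d)\triangleq\|d\|$. These functions depend only on $E$, $R$ and $K$. We write $\partial_1W_k(x,d)$ for the set of supergradients of $W_k(\cdot,d)$ at $x$.

> **Algorithm 1: Martingale splitting**
>
> 1. **Input:** even $K$, a scalar $\rho>0$, and $\lambda\in\mathbb R^n$. Set $\nu:=1/(5K)$ and $\hat d_0:=\hat\gamma_0:=0$.
> 2. **For** $k=1,\dots,K$:
>    - If $k$ is odd, the upper agent acts, with $S_k:=\mathbb B$ and $\phi_k:=(f-\langle\lambda,\cdot\rangle)/(2\rho)$.
>    - If $k$ is even, the lower agent acts, with $S_k:=C\cap\mathbb B$ and $\phi_k:=\langle\lambda,\cdot\rangle/(2\rho)$.
>    - The agent finds $x_k$ and $\gamma_k$ such that, with $d_k:=\hat d_{k-1}+(-1)^kx_k$,
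>    $$\gamma_k\in\partial_1W_k(x_k,d_k),\qquad x_k\in\operatorname*{argmin}_{x\in S_k}\{\phi_k(x)-\langle\gamma_k-\hat\gamma_{k-1},x\rangle\}.\tag{4}$$
>    - The agent sends roundings $\hat d_k,\hat\gamma_k$ with $\|\hat d_k-d_k\|\le\nu R$ and $\|\hat\gamma_k-\gamma_k\|_*\le\nu$.
> 3. **Return:** $a:=\frac2K\sum_{k\text{ odd}}x_k$ (upper agent) and $b:=\frac2K\sum_{k\text{ even}}x_k$ (lower agent).

**Lemma 1.** The following hold.

(i) $W_k$ is concave in $x$ and $1$-Lipschitz in $d$. For $x\in\mathbb B$, the set $\partial_1W_k(x,d)$ is nonempty and lies in $\Gamma\triangleq\{\gamma:\|\gamma\|_*\le4K\}$.

(ii) $W_k(x,d+(-1)^kx)\le W_{k-1}(x,d)$ for $1\le k\le K$.

(iii) $W_0(x,0)\le2\beta_KR$ for all $x\in2\mathbb B$.

(iv) Under Assumption 1, the system (4) has a solution, and each message needs $\mathcal O(n\log K)$ bits.

*Proof.* (i) Choosing between two martingales by an initial biased coin toss proves concavity. The Lipschitz property follows from the triangle inequality. The values of $W_k(\cdot,d)$ lie within $2RK$ of $\|d\|$, and its domain contains the ball of radius $R$ around any $x\in\mathbb B$. So supergradients exist at $x$ and have dual norm at most $4K$.

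(ii) Prepend the constant $M_k=x$ to a martingale admissible for $W_k$.

(iii) The function $W_0(\cdot,0)$ is even and concave, so it is largest at $0$. For a martingale with mean $0$, set $M_0=0$ and let $Z$ be the sum in (3) with $T=K$. Then $\sum_j(-1)^jM_j=(Z+M_K)/2$. Its expected norm is at most $(\beta_K+1)R\le2\beta_KR$.

(iv) On the nonempty compact convex set $S_k\times\Gamma$, consider the set-valued map

$$(x,\gamma)\mapsto\operatorname*{argmin}_{S_k}\{\phi_k-\langle\gamma-\hat\gamma_{k-1},\cdot\rangle\}\ \times\ \partial_1W_k\big(x,\hat d_{k-1}+(-1)^kx\big).$$

Its values are nonempty and convex. By (i), $W_k$ is jointly continuous wherever $\|x\|<2R$, so the map has a closed graph. Kakutani's theorem gives a fixed point, which solves (4).

Finally, $\|d_k\|\le2KR$ and $\gamma_k\in\Gamma$. In any norm on $\mathbb R^n$, a ball of radius $s$ has a $\delta$-net of size at most $(1+2s/\delta)^n$. Rounding to such nets gives the bit count. ∎

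**Lemma 2.** Under Assumption 1, Algorithm 1 returns $b\in C$, and

$$\Big\|\sum_{k=1}^K(-1)^kx_k\Big\|+\sum_{k=1}^K\big(\phi_k(x_k)-\phi_k(x^*)\big)\le3\beta_KR.\tag{5}$$

Consequently,

$$f(a)-f^*+\langle\lambda,b-a\rangle+2\rho\|b-a\|\le\frac{12\beta_K\rho R}{K}.\tag{6}$$

*Proof.* We have $b\in C$ by convexity. Define

$$P_k\triangleq\sup_{y\in2\mathbb B}\{W_k(y,\hat d_k)+\langle\hat\gamma_k,x^*-y\rangle\}.$$

Replacing $(\hat d_k,\hat\gamma_k)$ by $(d_k,\gamma_k)$ changes this supremum by at most $4\nu R$. After the replacement it is attained at $y=x_k$, by the first condition in (4). Lemma 1(ii) and the second condition in (4) then give

$$\begin{aligned}
P_k-4\nu R&\le W_k(x_k,d_k)+\langle\gamma_k,x^*-x_k\rangle\\
&\le W_{k-1}(x_k,\hat d_{k-1})+\langle\hat\gamma_{k-1},x^*-x_k\rangle+\langle\gamma_k-\hat\gamma_{k-1},x^*-x_k\rangle\\
&\le P_{k-1}+\phi_k(x^*)-\phi_k(x_k).
\end{aligned}$$

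By Lemma 1(iii), $P_0\le2\beta_KR$. Taking $y=x^*$ shows that $P_K\ge\|\hat d_K\|\ge\|\sum_k(-1)^kx_k\|-K\nu R$. Summing over $k$ and using $5K\nu=1\le\beta_K$ proves (5).

For (6), use $\sum_k(-1)^kx_k=\frac K2(b-a)$, apply Jensen's inequality to $f$, and multiply by $4\rho/K$. ∎

## IV. Main results

### A. Upper bounds

**Theorem 1.** Let Assumption 1 hold on an arbitrary $n$-dimensional normed space, and let $T\ge2$ be even. In each case below, a deterministic $(T,B)$-protocol outputs a point $\hat x\in C$ with the stated error.

(i) [Lipschitz upper level] If $f$ is $G$-Lipschitz, then with $B=\mathcal O(n\log T)$,
$$0\le f(\hat x)-f^*\le\frac{6\beta_TGR}{T}.$$

(ii) [Smooth upper level] If $f$ is $L$-smooth and $\|\nabla f(0)\|_*\le G$, then with $B=\mathcal O\big(n\log(T+\frac{TG}{LR})\big)$ and an absolute constant $c_1$,
$$0\le f(\hat x)-f^*\le\frac{c_1\beta_T^2LR^2}{T^2}.$$

*Proof.* (i) Run Algorithm 1 with $K=T$, $\lambda=0$ and $\rho=G/2$, and output $b$. Since $f(b)\le f(a)+G\|b-a\|$, the claim follows from (6).

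(ii) Write $\beta\triangleq\beta_T$ and $\lambda^*\triangleq\nabla f(x^*)$. Stage $j=0,1,\dots$ runs Algorithm 1 with

$$K_j\triangleq192\lceil\beta\rceil2^j,\qquad\rho_j\triangleq2^{1-j}LR,$$

and a vector $\lambda_j$ satisfying $\|\lambda_j-\lambda^*\|_*\le\rho_j$. The upper agent attaches $\lambda_j$ to its first message of the stage. For $\lambda_0$, it rounds $\nabla f(0)$ to accuracy $LR$.

Consider a stage with $K_j\le T$, and write $\rho=\rho_j$. Put

$$\Delta\triangleq f(a)-f^*-\langle\lambda^*,a-x^*\rangle,\qquad\Delta'\triangleq\langle\lambda^*,b-x^*\rangle.$$

Convexity gives $\Delta\ge0$, and optimality of $x^*$ over $C$ gives $\Delta'\ge0$. The left side of (6) equals $\Delta+\Delta'+\langle\lambda_j-\lambda^*,b-a\rangle+2\rho\|b-a\|$. Therefore

$$\Delta+\Delta'+\rho\|b-a\|\le\frac{12\beta\rho R}{K_j}\le\frac{\rho^2}{32L}.\tag{7}$$

By (2), $\|\nabla f(a)-\lambda^*\|_*\le\rho/4$. So rounding $\nabla f(a)$ to accuracy $\rho/4$ gives an admissible $\lambda_{j+1}$. Also $\|b-a\|\le\rho/(32L)$. Smoothness and (7) now yield

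$$f(b)-f^*\le\Delta+\Delta'+\tfrac\rho4\|b-a\|+\tfrac L2\|b-a\|^2\le\frac{\rho^2}{32L}=\frac{LR^2}{8\cdot4^j}.$$

Run the largest number $J$ of stages with $192\lceil\beta\rceil(2^J-1)\le T$. Maximality gives $2^{-J}\le768\beta/T$. If $J\ge1$, the last $b$ has the required error.

If $J=0$, then $T<384\beta$. In this case the upper agent sends $\lambda_0$, and the lower agent outputs a minimizer $b$ of $\langle\lambda_0,\cdot\rangle$ over $C\cap\mathbb B$. Then $f(b)-f^*\le\langle\nabla f(0),b-x^*\rangle+\frac12LR^2\le\frac52LR^2$, which suffices.

All rounded gradients have dual norm at most $G+LR$, and no rounding accuracy is finer than $LR/T$. This gives the bit count. ∎

### B. Lower bounds

We turn a nearly extremal martingale for (3) into a game of pointer chasing. Given integers $T,B\ge1$, set

$$D\triangleq T+3,\qquad N\triangleq16D^2B.$$

Take the complete $N$-ary tree of depth $D$. Each internal node points to an independent, uniformly random child. The upper agent knows the pointers at the depths $j$ with $D-j$ odd, and the lower agent knows the others. Following the pointers from the root leads to a leaf $w$.

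**Lemma 3** (Round elimination, after [20], [21]). Every $(T,B)$-protocol names $w$ with probability at most $1/4$.

*Proof.* Call a protocol *normal* if the agent who does not own the root speaks first, and the receiver of the last message gives the answer. With no messages, the agent who does not own the root answers. Adding at most two empty messages makes any protocol normal.

We show by induction that a normal protocol with $t$ messages, on a tree of depth greater than $t$, succeeds with probability at most $1/N+t\sqrt{B/N}$. For $t=0$, the answering agent must guess the root pointer.

Let $t\ge1$ and fix the random bits. The first speaker's input consists of independent parts $Y_1,\dots,Y_N$, one for each subtree of the root. The first message $\mathsf m$ has entropy at most $2B$ nats, so the mutual informations satisfy $\sum_iI(Y_i;\mathsf m)\le2B$. The root pointer $i$ is uniform and independent of this input. By the inequalities of Pinsker and Jensen, the law of $Y_i$ given $(i,\mathsf m)$ has average total variation distance at most $\sqrt{B/N}$ from the uniform law.

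For each value of $(i,\mathsf m)$, we build a protocol for a tree of depth one less. The agents place their inputs in subtree $i$. The first speaker samples its other parts conditionally on $Y_i$ and $\mathsf m$, or arbitrarily if this event has probability zero. The other agent samples its other parts uniformly. They then run the remaining $t-1$ messages.

This protocol is normal. Its simulated input law differs from the true conditional law only through the marginal of $Y_i$. Averaging over $(i,\mathsf m)$ completes the induction. Finally, $1/N+(D-1)\sqrt{B/N}\le1/4$. ∎

We call martingales $(U_j)_{j=0}^D$ in $E_0$ and $(\Lambda_j)_{j=0}^D$ in $E_0^*$, on a common filtration, an *alternating pair of amplitude $\theta>0$* if $\|U_D\|_{L_p}\le1$, $\|\Lambda_D\|_{L_q}\le1$, and

$$\pi_j\triangleq\mathbb E\langle\Lambda_j,U_j\rangle=\begin{cases}\pi_D+\theta,&D-j\text{ odd},\\ \pi_D,&D-j\text{ even}.\end{cases}\tag{8}$$

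**Lemma 4.** (i) Every $E_0$ has an alternating pair with $\theta\ge\beta_{p,T}(E_0)/(8T)$.

(ii) The Euclidean plane has an alternating pair with $\theta\ge1/(20T)$ whose values all have norm at most $1$.

*Proof.* (i) Choose a martingale with $M_0=0$ and $\|M_T\|_{L_p}=1$ for which the sum $Z$ in (3) satisfies $\|Z\|_{L_p}\ge\beta_T/2$. By duality, there is a martingale $(\Xi_i)$ in $E_0^*$, on the same filtration, with $\|\Xi_T\|_{L_q}=1$ and $\mathbb E\langle\Xi_T,Z\rangle=\|Z\|_{L_p}$. Extend both martingales and the filtration constantly to $i<0$ and $i>T$. The numbers

$$e_i\triangleq\mathbb E\langle\Xi_i,M_i\rangle-\mathbb E\langle\Xi_{i-1},M_{i-1}\rangle=\mathbb E\langle\Xi_T,M_i-M_{i-1}\rangle$$

vanish outside $1\le i\le T$ and satisfy $\sum_i(-1)^ie_i=\|Z\|_{L_p}$.

Let $s$ be independent and uniform on the $2T+2$ integers from $1-D$ to $T-1$, and reveal it at time $0$. Set $U_j\triangleq M_{j+s}$ and $\Lambda_j\triangleq(-1)^{s+D+1}\Xi_{j+s}$. The norm bounds hold by Jensen's inequality. For each $1\le j\le D$, the possible values of $j+s$ include $1,\dots,T$. Hence

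$$\pi_j-\pi_{j-1}=(-1)^{D+1-j}\frac{\|Z\|_{L_p}}{2T+2}.$$

This is (8) with $\theta\ge\beta_T/(4T+4)$.

(ii) Identify the plane with $\mathbb C$, with inner product $\operatorname{Re}(\bar\lambda u)$. Let $\xi_1,\dots,\xi_D$ be independent uniform signs, and let $t\triangleq D^{-1/2}$. Put $t_k\triangleq t$ if $D-k$ is odd, and $t_k\triangleq-t/(1+t^2)$ otherwise. Define

$$U_j\triangleq\tfrac12\prod_{k\le j}(1+\mathrm i\,t\,\xi_k),\qquad\Lambda_j\triangleq\tfrac12\prod_{k\le j}(1+\mathrm i\,t_k\xi_k).$$

Both are martingales of modulus at most $\frac12(1+1/D)^{D/2}<1$. Moreover, $\pi_j=\frac14\prod_{k\le j}(1+tt_k)$, and the factors alternate between $1+1/D$ and its reciprocal. So (8) holds with $\theta\ge1/(4(D+1))\ge1/(20T)$. ∎

**Theorem 2.** Let $T,B\ge1$, and suppose that one of the following holds.

(a) $E=\ell_p^m(E_0)$ for a finite-dimensional normed space $E_0$, and $m\ge\kappa\log(2B)$, where $\kappa$ is a sufficiently large constant depending only on $E_0$, $p$ and $T$.

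(b) $E$ is Euclidean, $p=2$, and $n\ge c_2T^3\log(2TB)$, where $c_2$ is a sufficiently large absolute constant.

Let $r\triangleq\beta_TR/(1280\,T)$ and $\alpha>0$. For every randomized $(T,B)$-protocol, there are instances satisfying Assumption 1, with an $\alpha$-weakly sharp lower level, as follows.

(i) [Lipschitz upper level] The function $f$ is $G$-Lipschitz, and with probability at least $3/4$,
$$f(\hat x)-f^*>Gr\quad\text{or}\quad\operatorname{dist}(\hat x,C)>r.$$

(ii) [Smooth upper level] If $\sigma<\infty$, the function $f$ is $L$-smooth with $\|\nabla f(0)\|_*\le LR$, and with probability at least $3/4$,
$$f(\hat x)-f^*>\frac{Lr^2}{2\sigma}\quad\text{or}\quad\operatorname{dist}(\hat x,C)>r.$$

*Proof.* In case (a), take the pair from Lemma 4(i). In case (b), take the pair from Lemma 4(ii) and $m=\lfloor n/2\rfloor$. If $n$ is odd, all vectors constructed below have last coordinate zero. Let $H\ge1$ bound the norms of all values of the pair, so that $H=1$ in case (b). Put $\delta\triangleq\theta/32$. Since $|\pi_j|\le1$, we have $\delta\le1$.

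*Step 1: labeling the tree.* Draw a time-$0$ atom of the filtration for the root. Given the atom of a node at depth $j$, draw for each child, independently, a time-$(j+1)$ atom from the conditional law. Repeat the whole experiment $m$ times independently. For a node $v$ at depth $j$, let $u_v\in E$ and $\lambda_v\in E^*$ list the values of $U_j$ and $\Lambda_j$ on its $m$ atoms.

Let $j(v,v')$ be the depth of the last common ancestor of $v$ and $v'$. Conditional independence and the martingale property give $\mathbb E\langle\lambda_v,u_{v'}\rangle=\pi_{j(v,v')}$. We want, for all nodes $v$ and $v'$,

$$|\langle\lambda_v,u_{v'}\rangle-\pi_{j(v,v')}|\le\delta,\qquad\|u_v\|\le2,\qquad\|\lambda_v\|_*\le2.\tag{9}$$

Each of $\langle\lambda_v,u_{v'}\rangle$, $\|u_v\|^p$ and $\|\lambda_v\|_*^q$ is an average of $m$ independent terms bounded in absolute value by $H^{p^*}$. There are at most $2N^D$ nodes. By Hoeffding's inequality, (9) fails with probability at most

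$$12N^{2D}\exp\big(-m\delta^2/(2H^{2p^*})\big).$$

This is less than $1$ once $m$ exceeds an absolute constant times $H^{2p^*}\theta^{-2}D\log N$, as it does under (a) or (b). Fix labels satisfying (9) and make them public.

*Step 2: two convex sets.* Let $\mathcal A$ be the set of leaves whose paths follow the upper agent's pointers at all of its nodes. Define $\mathcal C$ in the same way for the lower agent. Put

$$A\triangleq\{y:\langle\lambda_v,y\rangle\le\pi_D+\delta\ \text{ for all }v\in\mathcal A\},\qquad C\triangleq\operatorname{conv}\{u_v:v\in\mathcal C\}.$$

Each agent can construct its own set. The path of a leaf in $\mathcal A\setminus\{w\}$ leaves the path of $w$ at a node of the lower agent. The path of a leaf in $\mathcal C\setminus\{w\}$ leaves it at a node of the upper agent. By (8),

$$\pi_{j(v,w)}=\pi_D\quad(v\in\mathcal A),\qquad\pi_{j(v,w)}=\pi_D+\theta\quad(v\in\mathcal C\setminus\{w\}).\tag{10}$$

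In particular, $u_w\in A\cap C$.

*Step 3: a point near both sets reveals $w$.* Suppose that $y$ is within distance $\delta$ of both $A$ and $C$. Let $z=\sum_v\mu_vu_v$ be a nearest point of $C$, where $\mu$ is a probability vector on the leaves, supported on $\mathcal C$. Then $\operatorname{dist}(z,A)\le2\delta$. By (9) and (10),

$$\pi_D+\theta(1-\mu_w)-\delta\le\langle\lambda_w,z\rangle\le\pi_D+5\delta.$$

Hence $\theta(1-\mu_w)\le6\delta$.

For any leaf $v$ with parent $v^-$, define the public score $\psi_v(y)\triangleq\langle\lambda_{v^-}-\lambda_v,y\rangle$. For a leaf $v'\ne v$ we have $j(v^-,v')=j(v,v')$, while $\pi_{j(v^-,v)}-\pi_{j(v,v)}=\theta$. Thus (9) gives

$$|\psi_v(y)-\theta\mu_v|\le2\delta+4\|y-z\|\le6\delta.$$

It follows that $\psi_w(y)\ge\theta-12\delta=20\delta$, whereas $\psi_v(y)\le12\delta$ for every other leaf. So $w$ is the unique leaf with the highest score. By Lemma 3, a $(T,B)$-protocol produces such a $y$ with probability at most $1/4$.

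*Step 4: the bilevel instances.* Scale $A$ and $C$ by $R/2$. They now have a common point in $\mathbb B$, and the distance threshold becomes $\theta R/64\ge r$. By averaging, some fixed choice of pointers gives

$$\max\{\operatorname{dist}(\hat x,A),\operatorname{dist}(\hat x,C)\}>r$$

with probability at least $3/4$, for each of the following choices of objectives.

Take $h=0$ and $\omega=\alpha\operatorname{dist}(\cdot,C)$. For (i), take $f=G\operatorname{dist}(\cdot,A)$. For (ii), take $f=\frac L{2\sigma}\operatorname{dist}^2(\cdot,A)$. In both cases $f$ is convex and $f^*=0$, which gives the stated inequalities.

It remains to check smoothness in (ii). Comparing with a point of $A$ nearest to $x$ gives $f(x+z)+f(x-z)-2f(x)\le L\|z\|^2$. So $t\mapsto f(x+tz)$ is convex, and becomes concave after subtracting $\frac L2t^2\|z\|^2$. Hence $f$ is differentiable and $L$-smooth. Since $\nabla f(x^*)=0$, we also have $\|\nabla f(0)\|_*\le LR$. ∎

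**Remark 1** (Complexity guarantees). Fix $E_0$, $p$ and an even $T$, and let $m$ be large. On $\ell_p^m(E_0)$, the best error of a feasible output for Lipschitz $f$ is $\Theta(\beta_TGR/T)$, with absolute constants. This holds for all message lengths from the $\mathcal O(n\log T)$ of Theorem 1 up to $\frac12e^{m/\kappa}$.

In $\ell_p^n$, for large $T$ and then large $n$, this error is $\Theta((p^*-1)GR/T)$. For smooth $f$ with $\|\nabla f(0)\|\le LR$ in Euclidean space, the best error is $\Theta(LR^2/T^2)$ whenever (b) holds and $B$ is as large as Theorem 1 requires.

### C. Consequences

The first consequence identifies the geometries in which the Euclidean rates survive.

**Corollary 1.** Let $\mathcal E$ be a family of finite-dimensional normed spaces closed under $E\mapsto\ell_p^m(E)$ for all $m$. The following are equivalent.

(i) The UMD constants of the spaces in $\mathcal E$ are bounded.

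(ii) There is a constant $c$ such that, for every $E\in\mathcal E$ and every even $T$, some $(T,(nT)^c)$-protocol has the following guarantee under Assumption 1. For every $G$-Lipschitz $f$, with probability at least $1/2$, it outputs a feasible point with error at most $cGR/T$.

If the smoothness constants in $\mathcal E$ are bounded, these are also equivalent to the same statement for $L$-smooth $f$ with $\|\nabla f(0)\|_*\le LR$ and error $cLR^2/T^2$.

*Proof.* Theorem 1 shows that (i) implies the other statements. Conversely, fix $E_0\in\mathcal E$ and an even $T$. With $B=(nT)^c$, condition (a) holds for all large $m$. Theorem 2 then gives $\beta_T\le1280c$ in the Lipschitz case and $\beta_T\le1280\sqrt{2\sigma c}$ in the smooth case. ∎

The second consequence concerns sequential methods in the oracle setting of [1], with exact real arithmetic. A *block* is a run of consecutive oracle calls to the same level.

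**Corollary 2.** Let $E$ be Euclidean. Consider a randomized method that first receives $Q$ bits computed in any way from $\bar h$. It then makes at most $Q$ calls, in at most $T$ blocks, for values and proximal maps of $f$, $h$, $\omega$ and gradients of $f$, $h$. Suppose that

$$T+1\le\frac R{1280}\sqrt{\frac L{2\epsilon}}\qquad\text{and}\qquad n\ge c_3T^3\log(2QTn),$$

where $c_3$ is a sufficiently large absolute constant. Then, for any $\alpha>0$, there is an instance satisfying Assumption 1, with $L$-smooth $f$ and an $\alpha$-weakly sharp lower level, on which

$$f(\hat x)-f^*>\epsilon\quad\text{or}\quad\operatorname{dist}(\hat x,C)>\sqrt{2\epsilon/L}$$

with probability at least $3/4$.

*Proof.* Use the instances of Theorem 2(ii) for $T+1$ messages, so that $D=T+4$. Take $B=y^3$, where $y\triangleq Q(n+1)D$.

Every oracle answer is determined by the query and its projection onto $A$ or $C$. By Carathéodory's theorem, that projection is unchanged if we keep only $n+1$ suitable half-spaces of $A$ or generators of $C$. Naming them takes at most $(n+1)D\lceil\log_2N\rceil$ bits.

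Both agents simulate the method with shared random bits. The lower agent first sends the $Q$ preprocessing bits. For each block, the responsible agent sends the leaves that determine all answers in that block. After merging consecutive messages from the same agent, there are at most $T+1$ messages. Each has at most $Q+y\lceil\log_2N\rceil\le y^3$ bits. The proof of Theorem 2 applies, with $r\ge\sqrt{2\epsilon/L}$. ∎

**Remark 2** (Concurrent and sequential methods). If $\epsilon\le2\alpha^2/L$, the second alternative implies $\bar h(\hat x)-\min\bar h>\epsilon$. R-APM uses two blocks per iteration, so its $\mathcal O(\epsilon^{-0.5})$ alternations have the optimal order in $\epsilon$ in high dimension. For a fixed number of blocks and a small enough fixed $\epsilon$, a method needs $Q=2^{\Omega(n)}$. The same proof works for the smooth lower level $h=\frac L2\operatorname{dist}^2(\cdot,C)$ with $\omega=0$.

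## V. An explicit method for $\ell_p$ and $\ell_\infty$

In this section $p\ge2$, the norm is the standard $\ell_p$ norm, and arithmetic is exact. We replace $W_k$ by Burkholder's function [15], [16]. For $s,t\in\mathbb R$, write $u=|s+t|$ and $v=|s-t|$, and let $\alpha_p\triangleq p(1-1/p)^{p-1}$. Define

$$V(s,t)\triangleq\begin{cases}(p-1)^pu^p-v^p,&v\le(p-1)u,\\ \alpha_p\big((p-1)u-v\big)(u+v)^{p-1},&v>(p-1)u.\end{cases}$$

Burkholder [16] proved that the second expression is at most the first for all $u,v\ge0$. Hence

$$V(s,t)\le(p-1)^p|s+t|^p-|s-t|^p.\tag{11}$$

The separate convexity below is also his. The monotonicity of $g$ is what makes our subproblems convex.

**Lemma 5.** The function $V$ is symmetric, continuously differentiable, and convex in each variable. The derivative $g(s,t)\triangleq\partial_tV(s,t)$ is nondecreasing in $s$.

*Proof.* The two expressions and their gradients agree where $v=(p-1)u$, and the second has zero $u$-derivative at $u=0$. So $V$ is continuously differentiable. It suffices to show that $V_{ss}$, $V_{tt}$ and $V_{st}$ are nonnegative off finitely many lines through the origin.

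In the first region, these derivatives equal $p(p-1)[(p-1)^pu^{p-2}\mp v^{p-2}]\ge0$, with the plus sign for $V_{st}$.

In the second region, symmetry lets us assume $s>|t|$. There $V$ is a positive multiple of $(p-2)s^p+pts^{p-1}$. The three derivatives of this expression are $p(p-1)(p-2)s^{p-3}(s+t)$, $0$ and $p(p-1)s^{p-2}$. ∎

Keep $S_k$, $\phi_k$, $a$ and $b$ as in Algorithm 1. Let $\tau\triangleq2p((p-1)R)^{p-1}$ and $z_{-1}=z_0=x_0=\gamma_0=0$. Replace the step (4) by

$$\begin{aligned}
x_k&\in\operatorname*{argmin}_{x\in S_k}\Big\{\tau\phi_k(x)-\langle\gamma_{k-1},x\rangle+\sum_{i=1}^n\int_0^{x_i}g(s-z_{k-1,i},\,z_{k-1,i})\,ds\Big\},\\
z_k&:=x_k-z_{k-1},\qquad\gamma_{k,i}:=g(z_{k,i},z_{k-1,i}).
\end{aligned}\tag{12}$$

The message is the vector $z_k$. By Lemma 5, each step minimizes one level's own term plus a separable convex function. For $p=2$, the point $x_k$ is the proximal point of $R\phi_k$ on $S_k$ at $2z_{k-1}$, so (12) is Peaceman–Rachford splitting.

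**Proposition 1.** Let Assumption 1 hold in $\ell_p^n$ with $p\ge2$, and let $K$ be even. The iteration (12) satisfies (5) with $pR/2$ on the right. For even $T$, it gives the following.

(i) [Lipschitz upper level] If $f$ is $G$-Lipschitz, then $K=T$, $\lambda=0$ and $\rho=G/2$ yield $b\in C$ with $f(b)-f^*\le pGR/T$.

(ii) [Smooth upper level] If $f$ is $L$-smooth, the stages of Theorem 1(ii) with $\beta:=p$ yield $b\in C$ with $f(b)-f^*\le c_1p^2LR^2/T^2$.

*Proof.* Put $\mathcal V(z,z')\triangleq\sum_iV(z_i,z_i')$ and $\Pi_k\triangleq\mathcal V(z_k,z_{k-1})+\langle\gamma_k,x^*-x_k\rangle$, so that $\Pi_0=0$. Since $z_k-z_{k-2}=x_k-x_{k-1}$, symmetry and separate convexity give

$$\mathcal V(z_k,z_{k-1})\ge\mathcal V(z_{k-1},z_{k-2})+\langle\gamma_{k-1},x_k-x_{k-1}\rangle.$$

Combining this with the optimality condition in (12), we obtain

$$\Pi_k-\Pi_{k-1}\ge\langle\gamma_k-\gamma_{k-1},x^*-x_k\rangle\ge\tau\big(\phi_k(x_k)-\phi_k(x^*)\big).$$

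Let $t\triangleq(p-1)R$. By separate convexity, (11), and convexity of the $p$-th power,

$$\begin{aligned}
\Pi_K&\le\mathcal V(z_K,x^*-z_K)\le t^p-\|2z_K-x^*\|^p\\
&\le pt^{p-1}\big(t+R-2\|z_K\|\big)=\tau\big(\tfrac{pR}2-\|z_K\|\big).
\end{aligned}$$

Since $z_K=\sum_k(-1)^kx_k$, summing over $k$ proves the first claim. The error bounds in Theorem 1 use only (5), so (i) and (ii) follow in the same way. ∎

**Remark 3** (The $\ell_\infty$ norm). Suppose that $R$, $G$ and $L$ refer to $\ell_\infty^n$ with $n\ge8$. Apply Proposition 1 with $p=\ln n$ and radius $eR$. The errors become $eGR\ln n/T$ and $\mathcal O(LR^2\log^2n/T^2)$. A method that learns only one value and gradient of $f$ per alternation has worst-case error $\tilde\Omega(LR^2/T)$ for $T\le n$ [13]. So additional work within a level improves the exponent in $\ell_\infty$, while by Theorem 2 it gains only a constant factor in high-dimensional Euclidean space.

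## VI. Conclusions and future work

We bounded the interaction needed to solve a convex simple bilevel problem in terms of the UMD constant of the norm. On high-dimensional $\ell_p$-sums, with messages of subexponential length, the bounds match for Lipschitz upper levels. For smooth upper levels they match up to the smoothness constant of the norm. In the Euclidean case this shows that the concurrency of R-APM is necessary.

Three questions remain open. For smooth $f$ in $\ell_p$ with $p\ge2$, our bounds place the constant in front of $LR^2/T^2$ between the orders $p$ and $p^2$. We have not determined whether the factor $T^3$ in the Euclidean dimension requirement can be reduced. Finally, our upper bounds let the lower agent optimize exactly over $C\cap\mathbb B$, and we have not bounded the number of gradient evaluations needed to implement these steps under an error bound.
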